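\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath,bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\U{\mathcal{U}}
\newcommand\mTr{\bm{m}}
\newcommand\PTr{\bm{P}}
\newcommand\dd{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{A Short Proof of the Error Estimate\\ for Statistical Linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical linearization replaces the mean and covariance of a controlled
diffusion with the solution of an ordinary differential equation. For drifts
whose Jacobian is bounded in the state, and for state-independent noise,
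Leparoux, Bonalli, H\'eriss\'e and Jean bounded the resulting error by a time
integral of the approximate covariance. We give a shorter proof of their
theorem under the same hypotheses. The errors on the mean and on the covariance
are collected in one scalar function, which satisfies a linear differential
inequality. Integrating it gives a bound with explicit constants, and a scalar
example shows that this bound is sharp.
\end{abstract}

\section{Introduction}

Planning a motion under uncertainty requires predicting both where the state
will be on average and how widely it will spread. For nonlinear dynamics, the
true mean $\mTr$ and covariance $\PTr$ do not in general obey closed equations.
Statistical linearization substitutes for them the noise-free trajectory $m$
and the solution $P$ of a Lyapunov equation, which turns stochastic planning
into deterministic optimal control \cite{BJ20,LBHJ}. Since the planner only
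sees $(m,P)$, one wants to bound the error of this substitution in terms of
these quantities.

Three lines of work bear on this question. The first studies the small-noise
regime, where a diffusion is compared with its linearization in relative
entropy \cite{SS} or, when the drift has bounded second derivatives, in $L^r$
\cite{BMB}. In a related spirit, \cite[Section~5]{KK} compares the two
covariances near a stable equilibrium by subtracting their differential
equations. The second line, stochastic contraction, bounds the mean-square
distance between a noisy trajectory and the noise-free one in terms of the
noise intensity \cite{PTS,JLC}. The third and closest is the work of Leparoux,
Bonalli, H\'eriss\'e and Jean \cite{LBHJ}. For a bounded Jacobian,
state-independent noise and bounded controls, their main theorem reads
\[
 \sup_{[0,t_f]}|\mTr-m|^2+\sup_{[0,t_f]}\|\PTr-P\|
 \le C\int_0^{t_f}\|P(s)\|\dd s .
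\]
It follows from a weighted estimate which allows unbounded controls
\cite[Proposition~1 and Theorem~2]{LBHJ}. These estimates are invoked in the
recent work \cite{BJ26}, and we know of no proof of them besides the original
one.

That proof has three stages. A Taylor expansion about the true mean and
Gr\"onwall's lemma bound the error on the mean by an integral of
$(\tr\PTr)^{1/2}$. A second expansion and a second use of Gr\"onwall's lemma
bound the error on the covariance. The latter bound is then inserted in the
former, and the square roots are removed by a Cauchy--Schwarz inequality in
time.

In this note, we prove both estimates in one stage. We observe that the two
errors together grow at a rate controlled by $\E|x_t-m(t)|^2$ and $\|P\|$,
while $\E|x_t-m(t)|^2$ is itself at most the sum of the two errors and of
$\|P\|$. This is a closed linear inequality, so no Taylor expansion and no
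separate estimate of the mean is needed. From \cite{LBHJ} we keep the starting
point, namely the classical moment equations, and the inequality
$\tr\PTr\le\|\PTr-P\|+\|P\|$. Measuring deviations from the noise-free
trajectory is the device of \cite{PTS,JLC}. Our contribution is to combine
these ingredients in a single inequality for the total error.

Section~\ref{se:model} recalls the model and its moment equations.
Section~\ref{se:estimate} contains the proof and the example showing sharpness,
and Section~\ref{se:conclusion} concludes.

\section{The stochastic model and its linearization}\label{se:model}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of
a matrix. Covariances are measured in the trace norm $\|\cdot\|$, the sum of
the singular values, of which we use the standard properties
\begin{equation}\label{eq:norm}
 \|vw^\top\|=|v|\,|w|,\qquad
 \|AM\|,\ \|MA^\top\|\le|A|\,\|M\|,\qquad
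 \tr M\le\|M\|.
\end{equation}
For a square-integrable random vector $X$ we set $\bar X=\E X$ and
$\tilde X=X-\E X$, so that
\begin{equation}\label{eq:pyth}
 \E|X|^2=|\bar X|^2+\E|\tilde X|^2 .
\end{equation}

Fix $t_f>0$, a set $\U\subset\R^k$ and a deterministic control
$u\in L^2([0,t_f],\U)$. The state $x_t\in\R^n$ solves
\begin{equation}\label{eq:sde}
 \mathrm{d}x_t=f(x_t,u(t))\dd t+g(u(t))\dd W_t,\qquad x_0=x^0,
\end{equation}
where $W$ is a Wiener process and $x^0$ is square-integrable and independent of
$W$. The mean and covariance of $x_t$ are denoted by $\mTr(t)$ and $\PTr(t)$.
With $A(t)=D_xf(m(t),u(t))$, the statistical linearization of \eqref{eq:sde} is
\begin{equation}\label{eq:lin}
 \dot m=f(m,u),\qquad \dot P=AP+PA^\top+gg^\top,\qquad
 (m,P)(0)=(\mTr,\PTr)(0).
\end{equation}
Our hypotheses are those of \cite{LBHJ}.

\begin{assu}\label{assu}
The dispersion $g$ is a function of the control alone, as written in
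\eqref{eq:sde}, and $|D_xf(x,u)|\le\varphi(|u|)$ on $\R^n\times\U$ for some
continuous $\varphi:\R_+\to\R_+$.
\end{assu}

Set $\lambda(t)=\varphi(|u(t)|)$, so that $f(\cdot,u(t))$ is
$\lambda(t)$-Lipschitz. As in \cite{LBHJ}, we only consider data for which
everything is defined up to time $t_f$: the solutions of \eqref{eq:sde} and
\eqref{eq:lin} exist on $[0,t_f]$, and $\lambda$ and $|g(u)|^2$ are integrable
there.

The true moments are then absolutely continuous and, with $F_t=f(x_t,u(t))$,
they satisfy the classical equations \cite[Chapter~5]{SaSo}
\begin{equation}\label{eq:moments}
 \dot{\mTr}=\bar F,\qquad
 \dot{\PTr}=\E\big[\tilde F\tilde x^\top+\tilde x\tilde F^\top\big]+gg^\top
 \qquad\text{a.e. on }[0,t_f].
\end{equation}
The first is the expectation of \eqref{eq:sde}. It gives
$\mathrm{d}\tilde x=\tilde F\dd t+g\dd W$, and the second is the expectation of
It\^o's product rule for $\tilde x\tilde x^\top$.\footnote{The integrability
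required here is the usual one. The Lipschitz bound gives, pathwise,
$\sup_t|x_t-m(t)|\le e^{\int_0^{t_f}\lambda}\,
\sup_t|x^0-m(0)+\int_0^tg\dd W|$, which is square-integrable by Doob's
inequality. Since $|F|\le|\dot m|+\lambda|x-m|$, Fubini's theorem applies to
the drift terms. Since $|g(u)|^2$ is integrable, the stochastic integrals have
mean zero.}

\section{Accuracy of statistical linearization}\label{se:estimate}

\subsection{Estimates from a single differential inequality}

We begin with the general estimate, in which $\U$ need not be bounded.

\begin{prop}\label{prop:main}
In the setting of Section~\ref{se:model}, under Assumption~\ref{assu},
\begin{equation}\label{eq:main}
 \sup_{[0,t_f]}|\mTr-m|^2+\sup_{[0,t_f]}\|\PTr-P\|
 \le 4\int_0^{t_f}e^{2\int_s^{t_f}\lambda}\,\lambda(s)\,\|P(s)\|\dd s .
\end{equation}
In particular, the left-hand side is at most
$\alpha\big(\int_0^{t_f}\lambda\big)\int_0^{t_f}\lambda\|P\|$, with
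$\alpha(r)=4e^{2r}$.
\end{prop}

\begin{rem}
The last assertion is \cite[Proposition~1]{LBHJ}, where $\alpha$ and the norms
are left unspecified. By equivalence of norms, it holds for any other choice of
norms with $\alpha(r)=ce^{cr}$, where $c$ depends only on that choice.
\end{rem}

\begin{proof}
Let $z=x-m$, $b=f(x,u)-f(m,u)$ and $\Delta=\PTr-P$. Then $|b|\le\lambda|z|$ and
$\bar z=\mTr-m$. As $m$ and $u$ are deterministic, $\tilde z=\tilde x$ and
$\tilde b=\tilde F$. Subtracting \eqref{eq:lin} from \eqref{eq:moments}
cancels the noise and leaves
\[
 \frac{\mathrm{d}}{\mathrm{d}t}|\bar z|^2=2\,\bar z\cdot\bar b,\qquad
 \dot\Delta=\E\big[\tilde b\tilde z^\top+\tilde z\tilde b^\top\big]-AP-PA^\top .
\]
Both $\bar z$ and $\Delta$ vanish at time $0$, so
\begin{equation}\label{eq:V}
 \sup_{[0,t]}|\bar z|^2+\sup_{[0,t]}\|\Delta\|
 \le V(t):=\int_0^t\big(2|\bar z|\,|\bar b|+\|\dot\Delta\|\big)\dd s .
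\end{equation}
In particular $\E|z|^2=|\bar z|^2+\tr\Delta+\tr P\le V+\|P\|$. Hence, almost
everywhere,
\begin{align*}
 \dot V
 &\le 2\,\E\big[\,|\bar z|\,|\bar b|+|\tilde z|\,|\tilde b|\,\big]+2\lambda\|P\|
 &&\text{by \eqref{eq:norm},}\\
 &\le 2\big(\E|z|^2\big)^{1/2}\big(\E|b|^2\big)^{1/2}+2\lambda\|P\|
 &&\text{by Cauchy--Schwarz and \eqref{eq:pyth},}\\
 &\le 2\lambda V+4\lambda\|P\|
 &&\text{since }|b|\le\lambda|z|.
\end{align*}
Multiplying by $e^{2\int_t^{t_f}\lambda}$ and integrating from $V(0)=0$ bounds
$V(t_f)$ by the right-hand side of \eqref{eq:main}. We conclude by
\eqref{eq:V}.
\end{proof}

For bounded controls the weight $\lambda$ can be taken constant, and we obtain
the main theorem of \cite{LBHJ} with an explicit constant.

\begin{theo}\label{theo:main}
In the setting of Section~\ref{se:model}, suppose that Assumption~\ref{assu}
holds and that $\U$ is bounded. Then $L=\sup_{\R^n\times\U}|D_xf|$ is finite
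and, for every $t\in[0,t_f]$,
\[
 \sup_{[0,t]}|\mTr-m|^2+\sup_{[0,t]}\|\PTr-P\|
 \le C\int_0^{t}\|P(s)\|\dd s,\qquad C=4Le^{2Lt_f}.
\]
The constant $C$ depends only on $f$, $\U$ and $t_f$.
\end{theo}

\begin{proof}
The continuous function $\varphi$ is bounded on bounded sets, so $L<\infty$.
Apply Proposition~\ref{prop:main} on $[0,t]$ with $\varphi\equiv L$.
\end{proof}

\subsection{Sharpness of the estimate}

The following example, which plays no part in the proof above, shows that
treating the two errors together loses nothing in the worst case.

\begin{prop}\label{prop:sharp}
For any $t_f>0$, Proposition~\ref{prop:main} becomes false if the factor $4$ in
\eqref{eq:main} is replaced by a smaller number.
\end{prop}

\begin{proof}
Take $n=1$, $g=0$ and $f(x,u)=x-2\tanh x$. Then $|D_xf|\le1$, so we may choose
$\lambda\equiv1$. Let $x^0=\pm R$ with equal probabilities. Since $f$ is odd
and $D_xf(0,u)=-1$, we have $\mTr=m=0$ and $P(t)=R^2e^{-2t}$. The right-hand
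side of \eqref{eq:main} therefore equals $R^2(e^{2t_f}-e^{-2t_f})$.

On the other hand, $|f(x,u)-x|\le2$ gives $|x_t-e^tx^0|\le2(e^t-1)$. Thus, as
$R\to\infty$,
\[
 \PTr(t_f)-P(t_f)=R^2(e^{2t_f}-e^{-2t_f})+O(R),
\]
and the ratio of the two sides of \eqref{eq:main} tends to $1$.
\end{proof}

\section{Conclusion and perspectives}\label{se:conclusion}

Under Assumption~\ref{assu}, the error estimates of \cite{LBHJ} reduce to the
inequality $\dot V\le2\lambda V+4\lambda\|P\|$. Because the resulting constants
are explicit, the accuracy constraint on controls introduced in
\cite[Section~3.2]{LBHJ} can be evaluated directly along a planned trajectory.

The proof also shows what each hypothesis is for. The drift enters only through
$|b|\le\lambda|z|$ and $|A|\le\lambda$. Hence \eqref{eq:main} remains true when
$f(\cdot,u(t))$ is merely $\lambda(t)$-Lipschitz and $A$ in \eqref{eq:lin} is
any measurable matrix function with $|A|\le\lambda$, which may be useful for
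nonsmooth saturations. The hypothesis on the dispersion makes the noise cancel
in $\dot\Delta$. The case of a state-dependent dispersion, raised in
\cite{LBHJ}, is not treated here.

\end{document}
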